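\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amsfonts,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ep}{\varepsilon}
\newcommand{\sect}[1]{\bigskip\noindent{\Large\textbf{#1}}\smallskip\par}
\newenvironment{pf}{\noindent\textbf{Proof}.\ }{\ $\Box$\par\smallskip}
\begin{document}
\begin{center}
{\LARGE\textbf{Which Time Delays Allow Weakly Coupled Noisy Harmonic
Oscillators to Synchronize?}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider $n$ harmonic oscillators of frequency $\omega$ that follow a
leader over a directed graph. Velocities are coupled with delay $\tau$, the
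weights carry white noise, and the leader is globally reachable. Without
noise, or in mean square, synchronizing weights exist exactly when
$\cos\omega\tau>0$. We show that arbitrarily small weights also give almost
sure synchronization when $\cos\omega\tau<-1/\sqrt2$. When
$-1/\sqrt2<\cos\omega\tau<0$, no network synchronizes if its weights and
noise intensities lie below a threshold depending only on $n$, $\omega$ and
$\tau$. Thus, for weak coupling and apart from a discrete set of boundary
delays, noise raises the proportion of usable delays from one half to exactly
three quarters. The proof gives a sharp first-order bound on the
synchronization rate in terms of in-degrees alone, uniformly over all weakly
coupled networks of a given size.
\end{abstract}

\sect{1. Introduction}

Whether a population of oscillators settles into a common motion depends on
who is coupled to whom, and also on how late and how accurately the signals
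arrive. Networks of harmonic oscillators are a convenient setting in which to
study these effects together. Ren \cite{ren} showed that velocity coupling
over a digraph with a spanning tree synchronizes such a network. Shang
\cite{shang} added a communication delay and white noise in the weights, and
gave a sufficient condition, met by small delays and small noise, for the
followers to track a leader almost surely.

Much more is now known about related models. Zong, Li and Zhang \cite{zlz}
give consensus conditions for integrators with delay and multiplicative
noise. Song et al.\ \cite{song} use delayed positions to synchronize
noise-free oscillators. Appleby and Tai \cite{at} characterize, under an
accessibility condition, mean square stability for linear equations with
delayed diffusion. For sample paths, Mohammed and Scheutzow \cite{ms} showed
that small delayed noise stabilizes a scalar equation. Closest to this paper
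is the work of Lingala and Sri Namachchivaya \cite{ln1,ln2} on delay equations
with a \emph{single} pair of critical roots. They prove averaging on finite
intervals of slow time and find that the sign of the averaged exponent is
decided by the cosine of twice a phase angle. For white noise they conjecture
that this exponent approximates the true one \cite[Section 4.2]{ln2}.

We ask for which delays, small or large, \emph{some} network of the kind
studied in \cite{shang} synchronizes. Let $\omega$ be the frequency, $\tau$
the delay and $\phi=\omega\tau$. For one follower with small weight $a$ and
noise intensity $\sigma$, the formulas of \cite{ln2} predict the decay rate
$\frac a2\cos\phi+\frac{\sigma^2}8\cos2\phi$. This can be made positive unless
$-1/\sqrt2\le\cos\phi\le0$. A network, however, has $n$ resonant modes and
noncommuting noise terms, and its directed cycles produce phase shifts of
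their own. One might expect that a suitable topology could offset a bad phase
$\phi$.

We prove that at weak coupling it cannot. To first order, no network
synchronizes faster than the average of the one-follower rates of its
vertices, and acyclic networks with equal rates attain this bound
(Theorem 1). The error term is uniform over all graphs and weights with $n$
followers. This determines the usable delays at weak coupling, up to their
boundary (Theorem 2). For a fixed network scaled to zero, every directed cycle
makes the bound strict (Corollary 1). This is a stochastic counterpart of the
optimality of feedforward networks found by Nishikawa and Motter \cite{nm}.

There are two main steps. The first is a trace inequality for Lyapunov
exponents, proved with a conformal martingale in the spirit of Herman's
subharmonicity method \cite{herman}. The second transfers it to the delay
equation. Lyapunov exponents can drop under perturbation of a reducible system
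\cite{kifer}, and reducible limits cannot be avoided when all weights are
allowed. The continuity theorem of Avila, Eskin and Viana \cite{aev} concerns
compactly supported laws in finite dimension and does not apply here. We use
instead a degenerating change of coordinates, modelled on the choice of a
lattice in Ribet's lemma \cite{ribet}. For one follower this also confirms the
prediction of \cite{ln2} in the present model.

Section 2 describes the model. Section 3 contains the lemmas, the main
results and their proofs. Section 4 works out two examples, and Section 5
records what remains open.

\sect{2. Problem formulation}

We write $\|\cdot\|$ for Euclidean and operator norms, $e_1,\dots,e_n$ for the
standard basis and $\ii$ for the imaginary unit.

Let $\overline{\mathcal G}$ be a digraph without loops on $\{0,1,\dots,n\}$ in
which no arc enters the leader $0$. Let $\mathcal G$ be its restriction to the
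followers $1,\dots,n$. As in \cite{shang}, $0$ is \emph{globally reachable} if
there is a directed path from $0$ to every follower. An arc $(j,i)$ of
$\mathcal G$ has a weight $a_{ij}>0$ and a noise intensity $\sigma_{ij}>0$. An
arc $(0,i)$ has a weight $b_i>0$ and an intensity $\rho_i>0$. These numbers
are zero when the arc is absent. We call such data a \emph{network} on
$\overline{\mathcal G}$. Its \emph{noise-free version} has all intensities
replaced by zero.

Fix $k>0$ and $\tau>0$, and put $\omega=\sqrt k$, $\phi=\omega\tau$. The
leader obeys $\ddot x_0+kx_0=0$, and the followers obey
\begin{multline}
\ddot x_i(t)+kx_i(t)+\sum_ja_{ij}(\dot x_i-\dot x_j)(t-\tau)
+b_i(\dot x_i-\dot x_0)(t-\tau)\\
+\Big[\sum_j\sigma_{ij}(\dot x_i-\dot x_j)(t-\tau)
+\rho_i(\dot x_i-\dot x_0)(t-\tau)\Big]\dot w_i(t)=0.\label{model}
\end{multline}
Here $w_1,\dots,w_n$ are independent standard Brownian motions with filtration
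$\mathcal F_t$, and integrals are in the It\^o sense. This is Equation (2) of
\cite{shang}. Define $n\times n$ matrices $K$ and $M$ by
$$
K_{ii}=b_i+\sum_ja_{ij},\quad M_{ii}=\rho_i+\sum_j\sigma_{ij},\qquad
K_{ij}=-a_{ij},\quad M_{ij}=-\sigma_{ij}\quad(i\ne j),
$$
and put $G_j=e_je_j^TM$. Let $r_i=x_i-x_0$, $v=\dot r$ and
$z=v+\ii\omega r\in\C^n$. The error satisfies
\begin{equation}
\dd z(t)=[\ii\omega z(t)-Kv(t-\tau)]\dd t-\sum_jG_jv(t-\tau)\dd w_j(t),
\qquad v=\re z.\label{err}
\end{equation}

A \emph{history} is a nonrandom initial segment $\psi\in C([-\tau,0];\C^n)$.
The network \emph{synchronizes} almost surely, or in mean square, if
$z(t)\to0$ in that sense for every history. Put
$$
\lambda(\psi)=\limsup_{t\to\infty}t^{-1}\log\|z(t)\|.
$$
A statement holds for \emph{generic} $\psi$ if it holds outside a proper
closed real subspace of histories, which may depend on the network. Finally,
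define the coupling size, the local rates and their average by
\begin{equation}
\delta=\max_i(K_{ii}+M_{ii}^2),\qquad
\gamma_i=\frac{K_{ii}}2\cos\phi+\frac{M_{ii}^2}8\cos2\phi,\qquad
\bar\gamma=\frac1n\sum_i\gamma_i.\label{rates}
\end{equation}

\begin{remark}
The mean $\E z(t)$ solves the noise-free equation. Hence no criterion that
implies mean square stability can detect synchronization caused by the noise.
\end{remark}

\sect{3. Convergence analysis}

Until the end of Lemma 6, $K$ and the finitely many $G_j$ are arbitrary real
$n\times n$ matrices. Define antilinear maps $H_jy=G_j\bar y$ on $\C^n$. We
shall compare (\ref{err}) with the \emph{averaged equation}
\begin{equation}
\dd X=-\tfrac12e^{-\ii\phi}KX\dd t
-\tfrac12\sum_j\big[e^{-\ii\phi}G_jX\dd\beta_j+(H_jX)\dd\zeta_j\big].
\label{av}
\end{equation}
The $\beta_j$ are standard real Brownian motions and the $\zeta_j$ are complex
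ones, with $\dd\zeta_j\dd\bar\zeta_j=\dd t$ and $(\dd\zeta_j)^2=0$. All are
independent. Let $\Phi_t$ be the real-linear flow of (\ref{av}), with Lyapunov
exponents $\Lambda=\Lambda_1\ge\dots\ge\Lambda_{2n}$.

We first recall some facts on random matrix products. Parts (a) and (b) are
due to Furstenberg and Kifer, and (c) to Guivarc'h and Raugi.

\begin{lemma}[\cite{fk,bl}]
Let $g_1,g_2,\dots$ be i.i.d.\ in $GL(N,\R)$, with
$\E\log(\|g_1\|+\|g_1^{-1}\|)<\infty$.

(a) There are nonrandom subspaces $\R^N=E_0\supset\dots\supset E_{l+1}=\{0\}$,
almost surely invariant under $g_1$, and numbers $\alpha_0>\dots>\alpha_l$,
such that $m^{-1}\log\|g_m\cdots g_1u\|\to\alpha_i$ almost surely for each
$u\in E_i\setminus E_{i+1}$. The top exponent is $\alpha_0$.

(b) If $g_1$ is block triangular in a nonrandom basis, the top exponent is the
largest of the top exponents of the diagonal blocks.

(c) Suppose that the support of the law of $g_1$ preserves no finite union of
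proper nonzero subspaces, and contains a matrix with a simple eigenvalue of
strictly largest modulus. Then the top exponent is simple.
\end{lemma}

The lemma applies to the increments of $\Phi_t$ over any fixed step. Growth
rates in discrete and continuous time agree, because
$\sup_{t\le1}\log\|\Phi_t^{\pm1}\|$ is integrable.

The next lemma is the reason why topology cannot offset a bad delay.

\begin{lemma}
(a) We have
$$
n\Lambda\ge\Lambda_1+\dots+\Lambda_n\ge
-\tfrac12\cos\phi\,\tr K-\tfrac18\cos2\phi\sum_j\tr(G_j^2).
$$
(b) If $K$ and all $G_j$ are lower triangular, then
$$
\Lambda=-\min_i\Big[\tfrac12K_{ii}\cos\phi
+\tfrac18\cos2\phi\sum_j\big((G_j)_{ii}\big)^2\Big].
$$
\end{lemma}

\begin{pf}
(a) Let $D(t)$ be the complex determinant of the vectors
$\Phi_te_1,\dots,\Phi_te_n$. The determinant is holomorphic, so the $\zeta_j$
contribute no second-order terms to It\^o's formula. Therefore
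$$
\dd D=D\Big[\mu\,\dd t-\tfrac12e^{-\ii\phi}\sum_j\tr G_j\,\dd\beta_j\Big]
+\sum_jf_j\dd\zeta_j,
$$
where the $f_j$ are continuous adapted processes and
$$
\mu=-\tfrac12e^{-\ii\phi}\tr K
+\tfrac18e^{-2\ii\phi}\sum_j\big[(\tr G_j)^2-\tr(G_j^2)\big].
$$
The same equation without its last sum is solved by
$$
D_0(t)=\exp\Big(-\tfrac12e^{-\ii\phi}\big[t\tr K+\sum_j\beta_j(t)\tr G_j\big]
-\tfrac t8e^{-2\ii\phi}\sum_j\tr(G_j^2)\Big).
$$
Hence $\dd(D/D_0)=D_0^{-1}\sum_jf_j\dd\zeta_j$. So $D/D_0$ is a conformal
local martingale, and thus a time-changed planar Brownian motion started at
$1$ \cite[Chapter V]{ry}. If its clock stays bounded, it converges, and the
limit is nonzero because planar Brownian motion avoids $0$. Otherwise it is
unbounded. In both cases $\limsup t^{-1}\log|D/D_0|\ge0$.

Now $t^{-1}\log|D_0(t)|$ tends to the right-hand side in (a). Also
$|D(t)|\le C\|\wedge^n\Phi_t\|$, because the complex determinant is an
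alternating real $n$-linear form on $\R^{2n}$. This proves (a).

(b) Lemma 1(b) reduces the claim to $n=1$. In that case $\log|X|$ has constant
drift $-\frac12K\cos\phi-\frac18\cos2\phi\sum_jG_j^2$, and its martingale part
has bounded integrands.
\end{pf}

We now fix sequences $\ep_m\to0$ of positive numbers and $K_m\to K$,
$G_{j,m}\to G_j$ of real matrices, and put $H_{j,m}y=G_{j,m}\bar y$. The
limiting flow may have nonrandom directions that grow more slowly than
$\Lambda$. The following change of coordinates removes them.

\begin{lemma}
Along a subsequence there are $d\ge1$ and complex-linear surjections
$R_m:\C^n\to\C^d$ with the following properties.

(a) There are convergent sequences of operators $K'_m\to K'$,
$G'_{j,m}\to G'_j$ and $H'_{j,m}\to H'_j$ on $\C^d$ with
$$
R_mK_m=K'_mR_m,\quad R_mG_{j,m}=G'_{j,m}R_m,\quad R_mH_{j,m}=H'_{j,m}R_m.
$$

(b) Let $\Phi'_t$ be the flow of (\ref{av}) with coefficients $K',G'_j,H'_j$.
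For each $\eta>0$ there is $T>0$ such that
$\E\log\|\Phi'_Tu\|\ge(\Lambda-\eta)T$ for all unit vectors $u\in\C^d$.
\end{lemma}

\begin{pf}
\emph{Step 1: a fastest factor.} Let $\mathfrak A$ be the free unital real
algebra with one generator for each of the operators $\ii,K,G_j,H_j$. Write
$F_m$ and $F_\infty$ for the action of $F\in\mathfrak A$ on $\C^n$ through the
$m$th and the limiting operators. Equation (\ref{av}) makes sense on every
subquotient of the limiting module, and isomorphic modules have conjugate
flows. By Lemma 1(b), some composition factor $S$ has top exponent $\Lambda$.

Let $J$ be the ideal of elements that annihilate all composition factors. The
algebra $\mathfrak A/J$ has a faithful semisimple module of finite dimension,
so it is semisimple. Choose $P\in\mathfrak A$ that acts as the identity on $S$
and as zero on the simple $\mathfrak A/J$-modules not isomorphic to $S$. Then
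$P_\infty$ has the eigenvalue $1$. Hence there are complex numbers
$\theta_m\to1$ and nonzero real-linear maps $\ell_m:\C^n\to\C$ with
$\ell_mP_m=\theta_m\ell_m$.

\emph{Step 2: the coordinates.} Let $B$ run over $K_m,G_{j,m},H_{j,m}$, and
fix $c>0$ with $c\sum_B\|B\|^2\le\frac12$ for all $m$. On real quadratic forms
define $\mathcal L_mQ=c\sum_BQ\circ B$. This operator has norm at most
$\frac12$. Put
$$
Q^0_m(y)=|\ell_m(y)|^2+|\ell_m(\ii y)|^2,\qquad
Q_m=\sum_{l\ge0}\mathcal L_m^lQ^0_m=Q_m^0+\mathcal L_mQ_m.
$$
The form $Q_m$ is nonzero, nonnegative and invariant under $y\mapsto\ii y$. So
$Q_m(y)=\|R_my\|^2$ for a complex-linear surjection $R_m$ onto some $\C^d$. We
pass to a subsequence on which $d$ is constant. Since $Q_m\ge cQ_m\circ B$ and
$Q_m\ge|\ell_m|^2$, each $B$ descends to $\C^d$ with norm at most $c^{-1/2}$,
and $\ell_m$ descends with norm at most $1$. All of these converge along a
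further subsequence, which gives (a). Primes will denote the limits.

Pulling forms back by $R_m$ is injective and intertwines the descended
operator with $\mathcal L_m$. So the descended operator has spectral radius at
most $\frac12$, and so does its limit $\mathcal L'$. The identity
$\|\cdot\|^2=(Q^0)'+\mathcal L'\|\cdot\|^2$ therefore gives
$$
\|\cdot\|^2=\sum_{l\ge0}(\mathcal L')^l(Q^0)'.
$$
Consequently $\ell'$ does not vanish identically on any nonzero submodule of
the limiting module $\C^d$. Since $\ell'P'=\ell'$, neither does $P'$.

\emph{Step 3: every simple submodule $S'$ of $\C^d$ is isomorphic to $S$.} If
$F\in J$, then $F_\infty$ is nilpotent, so the spectral radius of $F_m$ tends
to zero. Passing to a quotient does not increase the spectral radius, so $F'$
is nilpotent. Suppose that $Ju\ne0$ for some $u\in S'$. Then $Ju=S'$, so
$F'u=u$ for some $F\in J$, which is impossible. Thus $S'$ is a simple
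$\mathfrak A/J$-module on which $P$ is nonzero, and $S'\cong S$.

\emph{Step 4: growth.} Let $E$ consist of $0$ and the vectors whose almost
sure growth rate under $\Phi'_t$ is less than $\Lambda$. By Lemma 1(a), $E$ is
a real subspace invariant under the flow. It is a complex subspace, because
$e^{\ii\alpha}X$ solves the averaged equation with $e^{2\ii\alpha}\zeta_j$ in
place of $\zeta_j$. For a solution starting in $E$, the component orthogonal
to $E$ vanishes, and hence so do its drift and diffusion coefficients. Thus
$E$ is a submodule. If $E\ne0$, it contains a copy of $S$, whose top exponent
is $\Lambda$. This contradicts the definition of $E$. So every nonzero vector
grows at rate at least $\Lambda$.

If (b) failed, then for each integer $T$ there would be a unit vector $u_T$
violating it. Average the laws of $\Phi'_lu_T/\|\Phi'_lu_T\|$ over $0\le l<T$.
A limit point $\nu$ of these averages is stationary and satisfies
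$\int\E\log\|\Phi'_1u\|\,\nu(\dd u)\le\Lambda-\eta$. By Birkhoff's theorem
this integral is the mean growth rate of a vector with law $\nu$, which is at
least $\Lambda$. This contradiction proves (b).
\end{pf}

Next consider the scaled delay equations
\begin{equation}
\dd z=[\ii\omega z-\ep_m^2K_mv(t-\tau)]\dd t
-\ep_m\sum_jG_{j,m}v(t-\tau)\dd w_j.\label{sc}
\end{equation}
We drop the index $m$, which is always taken large. The symbols $\Lambda$,
$\Phi$ and $\Phi'$ continue to refer to the limits. Constants $C$ do not
depend on $m$ or on the history. We work in two settings.
\begin{itemize}
\item[(I)] $R$ is the identity, $\|z\|_*=\|z\|$, and primes are ignored.
\item[(II)] $R$ is given by Lemma 3, and
$\|z\|_*^2=\sum_j\sum_{l=0}^{n-1}\big(\|RG_jK^lz\|^2+\|RG_jK^l\bar z\|^2\big)$.
\end{itemize}
In both, $\|\cdot\|_*$ is a Hermitian seminorm and
\begin{equation}
\|\bar z\|_*=\|z\|_*,\quad \|Kz\|_*\le C\|z\|_*,\quad
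\|RG_jz\|\le C\|z\|_*,\quad \|z\|_*\le C_0\|Rz\|.\label{semi}
\end{equation}
In (I) we take $C_0=1$. In (II) the second relation follows from the
Cayley--Hamilton theorem. The last follows from $RG_jK^lz=G_j'K'^lRz$ and
$RG_jK^l\bar z=H_j'K'^lRz$. Note that (\ref{semi}) also gives
$\|G_jz\|_*\le C\|z\|_*$.

For small complex $\theta$, let $a(\theta)$ be the root near $\ii\omega$ of
$a+k/a+\theta e^{-\tau a}=0$. It is analytic in $\theta$, and
\begin{equation}
a(\theta)=\ii\omega-\frac\theta2e^{-\ii\phi}
-\Big(\tau+\frac{\ii}{2\omega}\Big)\frac{\theta^2}4e^{-2\ii\phi}+O(\theta^3).
\label{root}
\end{equation}
Put $A=a(\ep^2K)$ and $A'=a(\ep^2K')$. We use the spectral coordinate of the
noise-free equation (cf.\ \cite[Chapter 7]{hale}),
$$
y(t)=v(t)-kA^{-1}r(t)-\ep^2\int_{t-\tau}^te^{(t-\tau-s)A}Kv(s)\dd s,
\qquad Y=Ry.
$$
Differentiating, and using $A+kA^{-1}+\ep^2e^{-\tau A}K=0$, we get the exact
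equation
\begin{equation}
\dd Y=A'Y\dd t-\ep\sum_jRG_jv(t-\tau)\dd w_j.\label{Y}
\end{equation}

Let $p(t)=\max_{t-\tau\le s\le t}\|z(s)\|_*$. Expanding in powers of $\ep^2K$
and using (\ref{semi}) gives $\|y(t)-z(t)\|_*\le C\ep^2p(t)$. On $[t,t+\tau]$
the delayed terms of (\ref{sc}) are $\mathcal F_t$-measurable. Variation of
constants and the Burkholder--Davis--Gundy inequality therefore give
\begin{equation}
\max_{0\le s\le\tau}\|z(t+s)-e^{\ii\omega s}y(t)\|_*\le\ep\xi_tp(t),
\label{step}
\end{equation}
where $\xi_t\ge0$ and $\E[\xi_t^4\mid\mathcal F_t]\le C$. In particular,
\begin{equation}
p(t+\tau)\le C_0\|Y(t)\|+\ep\xi_tp(t).\label{p}
\end{equation}

\begin{lemma}
Take a sequence of histories with $p(0)$ bounded and $Y(0)\to u$, and fix
$T>0$. Then $Y(t)$ and $p(t)$ are bounded in $L^4$, uniformly in $m$ and in
$0\le t\le T/\ep^2$. The processes $X_m(t)=e^{-\ii\omega t/\ep^2}Y(t/\ep^2)$
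converge in law in $C([0,T];\C^d)$ to $\Phi'_tu$.
\end{lemma}

\begin{pf}
We have $p(t)\le p(0)+p(\tau)$ for $t\le\tau$. Iterating (\ref{p}) gives
$$
\|p(t)\|_{L^4}\le C\Big(p(0)+\sup_{s\le t}\|Y(s)\|_{L^4}\Big).
$$
By (\ref{Y}), $X_m$ has drift at most $C\|X_m\|$ and diffusion coefficients at
most $Cp(t/\ep^2)$. The Burkholder--Davis--Gundy and Gronwall inequalities
give the $L^4$ bounds. Kolmogorov's criterion then gives tightness.

For $t\ge\tau$, apply (\ref{step}) at the times $t-\tau$ and $t$. This shows
that $\|z(t-\tau)-e^{-\ii\phi}y(t)\|_*=O(\ep)$ in $L^4$. Hence, for slow times
$t\ge\ep^2\tau$, the coefficient in $\dd X_m$ of the Brownian motion
$\ep w_j(t/\ep^2)$ is
$$
-\tfrac12\big[e^{-\ii\phi}G'_jX_m(t)
+e^{\ii\phi-2\ii\omega t/\ep^2}H'_jX_m(t)\big]+O(\ep)\quad\text{in }L^4.
$$
The interval $[0,\ep^2\tau]$ is negligible. By (\ref{root}) the drift is
$[-\frac12e^{-\ii\phi}K'+O(\ep^2)]X_m$.

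Now form the brackets of the components of $X_m$ and $\bar X_m$. The terms
without an oscillating factor are those of (\ref{av}). The others integrate a
quadratic function of $X_m$ against $e^{\pm2\ii\omega t/\ep^2}$ or
$e^{\pm4\ii\omega t/\ep^2}$. They tend to zero in probability, since the
Riemann--Lebesgue lemma holds uniformly on compact sets of paths. By the
$L^4$ bounds, every limit point solves the martingale problem of (\ref{av})
with the limiting primed coefficients. That problem has a unique solution.
\end{pf}

To pass to infinite time we must control rare bursts of noise, which may leave
$Y$ much smaller than the recent history. Put $q(t)=p(t)/\|Y(t)\|$ and, for a
constant $q_0$,
$$
V(t)=\log\|Y(t)\|-\mathbf 1_{\{q(t)>q_0\}}\log q(t).
$$

\begin{lemma}
There is $q_0\ge2(C_0+1)$ such that the following holds for large $m$. On the
event $Y(t)\ne0$ we have $Y(t+\tau)\ne0$ almost surely, and
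$$
\E\big[e^{-(V(t+\tau)-V(t))/8}\mid\mathcal F_t\big]\le
\begin{cases}1/2,&q(t)>q_0,\\ 1+C\ep^2,&q(t)\le q_0.\end{cases}
$$
\end{lemma}

\begin{pf}
Condition on $\mathcal F_t$, normalize $\|Y(t)\|=1$ and write $q=q(t)$. By
(\ref{Y}), $Y(t+\tau)=\mu+\Xi$. Here $\mu=e^{\tau A'}Y(t)$ has norm
$1+O(\ep^2)$, and $\Xi$ is centered Gaussian with
$\E\|\Xi\|^2\le C\ep^2q^2$.

A real Gaussian variable $Z$ with nonzero mean satisfies
$\mathbb P(|Z|\le c|\E Z|)\le2c$, whatever its variance. Indeed, for
$c\le\frac12$ its density on that interval is at most $1/|\E Z|$. Projecting
onto $\mu$, we see that $\chi=1/\|Y(t+\tau)\|$ satisfies
$\mathbb P(\chi>s)\le4/s$. So $\chi$ is finite and $\E\chi^{3/4}\le C$.

By (\ref{p}), $q(t+\tau)\le(C_0+\ep\xi_tq)\chi$. Put
$\Theta=\chi^{1/8}(1+q(t+\tau)^{1/8})$. H\"older's inequality gives
\begin{equation}
\|\Theta\|_{L^2}\le C_1\big(1+(\ep q)^{1/8}\big),\label{theta}
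\end{equation}
with $C_1$ independent of $q_0$. If $q>q_0$, the exponential in the lemma is
at most $q^{-1/8}\Theta$. Its mean is then at most
$C_1(q_0^{-1/8}+\ep^{1/8})$. Fix $q_0\ge2(C_0+1)$ with
$C_1q_0^{-1/8}\le\frac14$. This proves the first case.

If $q\le q_0$, the exponential is at most $\Theta$. The event
$\mathcal B=\{\|\Xi\|>\frac14\}\cup\{\ep\xi_tq_0>1\}$ has probability
$O(\ep^4)$, so by (\ref{theta}) it contributes $O(\ep^2)$. Off $\mathcal B$ we
have $\chi\le2$ and hence $q(t+\tau)\le q_0$. By Taylor's formula the
exponential there equals
$$
\|\mu+\Xi\|^{-1/8}\le1+C\ep^2+f(\Xi)+C\|\Xi\|^2,
$$
where $f$ is a real-linear functional of bounded norm. Since
$\E[f(\Xi);\mathcal B^c]=-\E[f(\Xi);\mathcal B]=O(\ep^2)$, the second case
follows.
\end{pf}

\begin{lemma}
Let $\eta>0$. For all large $m$, Equation (\ref{sc}) satisfies
$\lambda(\psi)\le\ep_m^2(\Lambda+\eta)$ almost surely for every $\psi$, and
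$\lambda(\psi)\ge\ep_m^2(\Lambda-\eta)$ almost surely for generic $\psi$.
\end{lemma}

\begin{pf}
\emph{Upper bound.} Use setting (I). Choose $T>0$ and $c>0$ with
$\E\log(\|\Phi_T\|+c)<(\Lambda+\eta/2)T$, and let $h=T/\ep^2+\tau$. If
$p(0)=1$, then $\|Y(0)\|\le1+C\ep^2$. Moreover (\ref{p}) bounds $p(h)$ by
$\|X_m(T)\|$ plus a term that is $O(\ep)$ in $L^4$. Any sequence of such
histories has a subsequence to which Lemma 4 applies. Hence, for large $m$,
$$
\E\log(p(h)+c)\le(\Lambda+\eta/2)T\qquad\text{whenever }p(0)=1,
$$
and these logarithms have bounded second moments.

Linearity, the Markov property of the segment process and the strong law for
martingale differences now give
$\limsup_ll^{-1}\log p(lh)\le(\Lambda+\eta/2)T$. (If $p$ ever vanishes, the
solution is zero from then on.) For fixed $m$, the ratios
$\max_{lh\le t\le(l+1)h}\|z(t)\|/p(lh)$ have bounded fourth moments. By the
Borel--Cantelli lemma they do not affect the growth rate. Since $\ep^2h\to T$,
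the upper bound follows.

\emph{Lower bound.} It suffices to prove the bound along some further
subsequence of any given subsequence. We may therefore use setting (II). Take
$T$ from Lemma 3(b) with $\eta/3$ in place of $\eta$, and let
$N=\lceil T/(\ep^2\tau)\rceil$.

Consider histories with $\|Y(0)\|=1$ and $q(0)\le q_0$, so that $V(0)=0$.
Lemma 5 gives $\E e^{-V(N\tau)/8}\le(1+C\ep^2)^N\le C$, and Lemma 4 gives
$\E e^{4V(N\tau)}\le C$. Thus $V(N\tau)$ is bounded in $L^2$.

Along any sequence of these histories with $Y(0)\to u$, the norms
$\|Y(N\tau-\tau)\|$ and $\|Y(N\tau)\|$ converge jointly in law to the same
positive variable $\|\Phi'_Tu\|$. By (\ref{p}) and $q_0>C_0$, we have
$q(N\tau)\le q_0$ with probability tending to one. Hence
$\E V(N\tau)\to\E\log\|\Phi'_Tu\|\ge(\Lambda-\eta/3)T$. By compactness of the
unit sphere, for large $m$ all these histories satisfy
\begin{equation}
\E[V(N\tau)-V(0)]\ge\ep^2(\Lambda-\eta)N\tau.\label{gain}
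\end{equation}

Now start from any history with $Y(0)\ne0$, and let $t_0=0$. If
$q(t_l)\le q_0$, put $t_{l+1}=t_l+N\tau$ and $\Delta_l=V(t_{l+1})-V(t_l)$.
Otherwise put $t_{l+1}=t_l+\tau$ and
$$
\Delta_l=\min\{V(t_{l+1})-V(t_l),\,8\log4\}.
$$
In the second case Lemma 5 gives
$\E[e^{-\Delta_l/8}\mid\mathcal F_{t_l}]\le\frac34$. By Jensen's inequality
the conditional mean of $\Delta_l$ is then at least $8\log\frac43>1$. Together
with (\ref{gain}), this shows that in both cases
$$
\E[\Delta_l\mid\mathcal F_{t_l}]\ge\ep^2(\Lambda-\eta)(t_{l+1}-t_l),\qquad
\E[\Delta_l^2\mid\mathcal F_{t_l}]\le C.
$$
The strong law for martingale differences gives
$\liminf_lV(t_l)/t_l\ge\ep^2(\Lambda-\eta)$. For fixed $m$, the quantity
$e^{V(t)}\le\|Y(t)\|$ is at most a constant times $\max_{[t-\tau,t]}\|z\|$.
Hence $\lambda(\psi)\ge\ep^2(\Lambda-\eta)$.

Finally, $\psi\mapsto Y(0)$ is continuous and real-linear. It is not zero,
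because $R\ne0$ and the histories $\psi(s)=e^{\ii\omega s}u$ give
$y(0)=u+O(\ep^2\|u\|)$, which covers $\C^n$. So $Y(0)\ne0$ for generic $\psi$.
\end{pf}

For the noise-free equation we use the classical root-crossing method; see
\cite{cg}.

\begin{lemma}
If $\cos\phi\le0$ and $\theta>0$, then $s^2+k+\theta se^{-\tau s}=0$ has a
root with $\re s>0$.
\end{lemma}

\begin{pf}
For small $\theta$ this follows from (\ref{root}). When $\cos\phi=0$, the real
part there is $\tau\theta^2/4+O(\theta^3)$. Write the equation as
$f(s)=-\theta$ with $f(s)=(s+k/s)e^{\tau s}$. At an imaginary root,
$\re(f'/f)=\tau>0$. Such a root is therefore simple, and
$\dd s/\dd\theta=f/(\theta f')$ has positive real part. Roots in the closed
right half-plane are bounded, locally uniformly in $\theta$. So the number of
roots with $\re s>0$ cannot decrease as $\theta$ grows.
\end{pf}

We return to networks, with the notation (\ref{rates}), and state the main
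results.

\begin{theorem}
Given $n$, $k$, $\tau$ and $\eta>0$, there is $\delta_0>0$ such that every
network with $n$ followers and $0<\delta\le\delta_0$ satisfies
$$
\lambda(\psi)\ge-\bar\gamma-\eta\delta
$$
almost surely for generic $\psi$. If moreover $\mathcal G$ is acyclic, then
almost surely
$$
-\min_i\gamma_i-\eta\delta\le\lambda(\psi)\le-\min_i\gamma_i+\eta\delta,
$$
where the left inequality holds for generic $\psi$ and the right one for every
$\psi$.
\end{theorem}

\begin{pf}
Otherwise there are counterexamples with $\delta_m\to0$, and we may assume
that they share one graph. Put $\ep_m=\sqrt{\delta_m}$ and write their
matrices as $\ep_m^2K_m$ and $\ep_mM_m$. The entries of $K_m$ and $M_m$ lie in
$[-1,1]$, so we may assume that they converge. Then $\gamma_i/\delta_m$
converges to the number $\gamma_i^\infty$ formed from the limits $K$ and $M$.

For $G_j=e_je_j^TM$ we have $\tr(G_j^2)=M_{jj}^2$. So Lemma 2(a) gives
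$\Lambda\ge-\frac1n\sum_i\gamma_i^\infty$. If $\mathcal G$ is acyclic, a
relabelling makes all the matrices lower triangular, and Lemma 2(b) gives
$\Lambda=-\min_i\gamma_i^\infty$. Lemma 6, with $\eta/2$ in place of $\eta$,
now shows that the $m$th network is not a counterexample when $m$ is large.
\end{pf}

\begin{theorem}
Let $0$ be globally reachable in $\overline{\mathcal G}$.

(a) Some network on $\overline{\mathcal G}$ synchronizes in mean square if and
only if $\cos\phi>0$. The same holds for noise-free networks. Here the size of
the weights is not restricted.

(b) If $\cos\phi>0$ or $\cos\phi<-1/\sqrt2$, there are networks on
$\overline{\mathcal G}$ with arbitrarily small $\delta$ that synchronize
almost surely and exponentially fast.

(c) If $-1/\sqrt2<\cos\phi<0$, there is $\delta_0>0$, depending only on $n$,
$k$ and $\tau$, such that no network with $\delta\le\delta_0$ synchronizes
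almost surely. In fact, for generic $\psi$, almost surely
$$
\lambda(\psi)\ge\frac{\delta}{16n}\min\{4|\cos\phi|,\,|\cos2\phi|\}>0.
$$
\end{theorem}

\begin{pf}
We begin with (b). At least one of $\cos\phi$ and $\cos2\phi$ is positive. So
we can choose $a,\sigma>0$ with
$\gamma:=\frac a2\cos\phi+\frac{\sigma^2}8\cos2\phi>0$. Take a spanning tree
rooted at $0$. Give its arcs weight $\ep^2a$ and intensity $\ep\sigma$. Give
all other arcs weight $\ep^3$ and intensity $\ep^2$. The rescaled matrices
converge to those of the tree, for which $\Lambda=-\gamma$ by Lemma 2(b). By
Lemma 6, when $\ep$ is small, $\lambda(\psi)\le-\ep^2\gamma/2$ almost surely
for every $\psi$.

For (a), suppose first that $\cos\phi>0$. The same construction without noise
gives a system all of whose solutions decay exponentially. Its characteristic
roots thus lie in the open left half-plane, and its fundamental solution
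decays exponentially \cite{hale}. Fix these weights and add noise. By
variation of constants and the It\^o isometry, $f(t)=\E\|z(t)\|^2$ satisfies
$$
f(t)\le C_\psi e^{-\alpha t}
+C\|M\|^2\int_0^te^{-\alpha(t-s)}f(s-\tau)\dd s,
$$
with $\alpha>0$ and $C$ independent of $M$. Hence $f(t)\to0$ if $M$ is small.

Suppose next that $\cos\phi\le0$. The matrix $K$ has nonpositive off-diagonal
entries, so it has a real eigenvalue $\theta$ by the Perron--Frobenius
theorem. It is diagonally dominant, and it is nonsingular because $0$ is
globally reachable. So $\theta>0$. Let $u$ be a real eigenvector, and let $s$
be the root from Lemma 7. Then $r(t)=\re(e^{st})u$ is an unbounded noise-free
solution. By Remark 1, $\E\|z(t)\|$ is unbounded for the same history,
whatever the noise.

In (c), both $\cos\phi$ and $\cos2\phi$ are negative. Therefore
$-\bar\gamma\ge\frac{\delta}{8n}\min\{4|\cos\phi|,|\cos2\phi|\}$, and
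Theorem 1 applies with $\eta$ equal to half the coefficient of $\delta$.
\end{pf}

\begin{remark}
Modulo $2\pi$, the noise-free window is $-\pi/2<\phi<\pi/2$, and noise opens
the window $3\pi/4<\phi<5\pi/4$. In the new window, the networks of
Theorem 2(b) have errors that tend to zero almost surely, although for
suitable histories the mean error is unbounded.
\end{remark}

When one network is scaled to zero, we can identify the cases of equality in
the bound and include the boundary delays.

\begin{corollary}
Fix a network in which $0$ is globally reachable. Let $\gamma_i$ be its local
rates and $\Lambda$ the top exponent of its averaged equation. For each
$\eta>0$ and all small $\ep$, the network with matrices $\ep^2K$ and $\ep M$
satisfies $|\lambda(\psi)-\ep^2\Lambda|\le\eta\ep^2$ almost surely for generic
$\psi$. Moreover $\Lambda\ge-\bar\gamma$, with equality if and only if
$\mathcal G$ is acyclic and $\gamma_1=\dots=\gamma_n$. In particular,
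$\Lambda>0$ whenever $-1/\sqrt2\le\cos\phi\le0$.
\end{corollary}

\begin{pf}
In view of Lemmas 2 and 6, only the case of equality needs proof. By
Lemma 1(b), $\Lambda$ is the largest of the exponents $\Lambda_{\mathcal C}$
of the diagonal blocks belonging to the strongly connected components
$\mathcal C$ of $\mathcal G$. Lemma 2 gives
$|\mathcal C|\Lambda_{\mathcal C}\ge-\sum_{i\in\mathcal C}\gamma_i$, with
equality for singletons. Since
$n\Lambda\ge\sum_{\mathcal C}|\mathcal C|\Lambda_{\mathcal C}$, it suffices to
prove strict inequality when $|\mathcal C|\ge2$. By Lemma 2(a), this follows
if the top exponent of the block is simple. We work in that block and verify
the hypotheses of Lemma 1(c).

Let $A_0$ be the Stratonovich drift of (\ref{av}). By the support theorem
\cite{sv}, the support of $\Phi_t$ is the closure of the set of endpoints of
the associated control system. It therefore contains $e^{tA_0}e^{sH_j}$ and
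$e^{tA_0}e^{s\ii H_j}$ for all real $s$ and $j\in\mathcal C$. As a real
operator, $H_j$ has the simple eigenvalues $\pm M_{jj}$, and its other
eigenvalues are zero. So for small $t$ the matrix $e^{tA_0}e^{H_j}$ has a
simple dominant eigenvalue.

A finite union of subspaces preserved by the support is preserved by the
groups $e^{sH_j}$ and $e^{s\ii H_j}$. By connectedness, each of its maximal
members $U$ is invariant under all $H_j$ and $\ii H_j$. The block of $M$ is
irreducibly diagonally dominant, hence invertible. So for $0\ne u\in U$ some
$H_ju$ is nonzero, and then $\C e_j\subset U$. Since $H_le_j=M_{lj}e_l$, this
inclusion propagates along arcs, and $U$ is the whole block. Thus Lemma 1(c)
applies.
\end{pf}

\sect{4. Numerical examples}

The values below are exact limits obtained from Section 3; they do not come
from simulation. We take $k=1$ and three followers.

First consider the path $0\to1\to2\to3$, with weight $\ep^2$ and intensity
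$4\ep$ on every arc. All local rates equal
$\ep^2(\frac12\cos\tau+2\cos2\tau)$. For generic histories, the limits of
$\lambda/\ep^2$ as $\ep\to0$ are as follows.
\begin{center}
\begin{tabular}{c|cccc}
$\tau$ & $\pi/3$ & $2\pi/3$ & $\pi$ & $2\pi$\\ \hline
without noise & $-1/4$ & $1/4$ & $1/2$ & $-1/2$\\
with noise & $3/4$ & $5/4$ & $-3/2$ & $-5/2$
\end{tabular}
\end{center}
At $\tau=\pi/3$ the noise destroys synchronization, and any intensity
$\sigma\ep$ with $\sigma<2$ restores it. At $\tau=\pi$ the noise creates
synchronization. At $\tau=2\pi/3$, Theorem 2(c) shows that no change of graph,
weights or intensities helps while the coupling remains weak.

Next add the arc $3\to1$, and split the weight and the intensity entering
vertex $1$ equally between its two arcs. The local rates do not change, but
the graph now has a cycle. By Corollary 1, every entry in the last row of the
table strictly increases.

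\sect{5. Conclusion}

For weakly coupled harmonic oscillators with a common delay and noisy weights,
the average of the local rates bounds the almost sure synchronization rate to
first order, and acyclic networks with equal local rates attain the bound. It
follows that weak coupling can synchronize the followers when
$\cos\omega\tau>0$ or $\cos\omega\tau<-1/\sqrt2$, and cannot when
$-1/\sqrt2<\cos\omega\tau<0$.

Three points remain open. The threshold $\delta_0$ comes from compactness, and
we do not know whether it can be taken independent of $n$. The boundary delays
are settled only under the scaling of Corollary 1. We have also not excluded
almost sure synchronization in the gaps by strong coupling, although
Theorem 2(a) excludes it in mean square.

\end{document}
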